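# On Minimax Regret, Near-Linear Variance and the Price of Logarithmic Regret for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how small the variance of the regret can be for a minimax optimal algorithm in $k$-armed adversarial bandits with horizon $n$. First, we give an algorithm with expected regret $O(\sqrt{kn})$ and variance $O(kn\log^4 n)$ on every loss sequence. Second, we show that minimax regret forces variance $\Omega(kn)$, and that Exp3-IX has variance $\Omega(n^{3/2}/\log n)$ despite its high-probability guarantee. Finally, we find the trade-off with stochastic regret raised by Pogodin and Lattimore [2019]. A worst-case standard deviation of $\sigma$ costs order $n/\sigma$ in stochastic regret, and this cost is attainable together with minimax regret for every $\sigma\ge\sqrt{kn}\log^2 n$.

## 1 INTRODUCTION

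An adversary fixes loss vectors $\ell_1,\dots,\ell_n\in[0,1]^k$ before play begins. In round $t$ the learner draws an arm $A_t\in[k]=\{1,\dots,k\}$ and sees only $\ell_{tA_t}$. Write $S_t=\sum_{s\le t}\ell_{sA_s}$ and $L_{ti}=\sum_{s\le t}\ell_{si}$. The regret and its expectation are
$$\hat R_n=S_n-\min_i L_{ni},\qquad R_n=\mathbb E[\hat R_n].$$
Because the losses are fixed, $\operatorname{Var}[\hat R_n]=\operatorname{Var}[S_n]$. This variance measures the risk created by the learner's own randomisation.

Pogodin and Lattimore [2019] proved that the variance is $\Omega(n^2)$ for a class of algorithms that includes Exp3 and INF. They asked for an algorithm with minimax regret, logarithmic stochastic regret and linear variance. As in their theorem, we measure the variance in the worst case over loss sequences.

Our main result is that minimax regret is compatible with variance $O(kn\log^4 n)$. In fact, the whole trajectory of the learner's loss stays within $O(\sqrt{kn}\log^2 n)$ of a deterministic curve with high probability. High-probability regret bounds do not imply this, because they leave the lower tail uncontrolled, and we prove that Exp3-IX has polynomially larger variance. We then give matching upper and lower bounds on the stochastic regret that small variance costs. Near-linear variance requires stochastic regret of about $\sqrt n$ even when the gaps are constant. The smallest variance compatible with both minimax and logarithmic regret is $\Theta(n^2/\log^2 n)$.

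The difficulty is to find a value around which the loss can concentrate. The loss of the best arm is a poor choice, since that arm may go almost unobserved for much of the game. We construct a different target, estimate it, and steer the learner's loss towards the estimate. Estimation errors arise only when a discarded arm recovers. Each recovery also lets a tracking algorithm gain on the target, and this gain pays for the extra exploration that keeps the total error small.

**Related work.** The minimax rate $\sqrt{kn}$ is attained by INF [Audibert and Bubeck, 2009]. The quadratic variance of Exp3 appears in Lattimore and Szepesvári [2020, §11]. Upper tails are well understood [Auer et al., 2002, Audibert and Bubeck, 2010, Neu, 2015, Gerchinovitz and Lattimore, 2016]. We know of no earlier algorithm with regret $\tilde O(\sqrt n)$ and worst-case variance polynomially below $n^{3/2}$.

Simultaneous stochastic and adversarial guarantees begin with Bubeck and Slivkins [2012], and Zimmert and Seldin [2021] obtained the optimal orders. Auer and Chiang [2016] showed that stochastic regret $O(\log^\beta n)$ with $\beta<2$ forces a heavy upper tail on some loss sequence. Their result already implies that the three properties above cannot all hold. Our lower bound is sharp and also covers polynomial stochastic regret.

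In stochastic bandits, Audibert et al. [2009] study the concentration of the regret, and Chen and Lu [2026] show that minimax regret forces quadratic variance of the *number of plays* of an arm. Replicable algorithms [Esfandiari et al., 2023] fix the random seed and resample the data, whereas we do the reverse.

We borrow several tools. Sampling each arm once per block follows Awerbuch and Kleinberg [2004]. Our target combines a potential-based forecaster [Cesa-Bianchi and Lugosi, 2003] with reflection at zero, as in CUSUM [Page, 1954] and regret matching$^+$ [Tammelin, 2014]. Random retesting of discarded arms is used by Auer and Chiang [2016], who also exploit negative regret, and by Auer et al. [2019]. Our tracking subroutine combines INF, implicit exploration [Kocák et al., 2014, Neu, 2015] and projection onto a truncated simplex [Herbster and Warmuth, 2001].

## 2 NOTATION

We assume $2\le k\le n$ and set $\Lambda=\lceil 10\log n\rceil$. Hidden constants are universal unless stated otherwise. Intervals such as $(a,c]$ consist of integers. For a sequence $(v_b)$ we write $v(I)=\sum_{b\in I}v_b$, and for a sequence of vectors $v_i(I)=\sum_{b\in I}v_{bi}$. The positive part $x^+$ is taken coordinatewise and $\mathbf 1$ is the all-ones vector. Arm $i$ is played $T_i(t)$ times in the first $t$ rounds.

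In a *stochastic bandit* the vectors $\ell_t$ are i.i.d. with mean $\theta$. We let $\theta_*=\min_i\theta_i$, $\Delta_i=\theta_i-\theta_*$ and $\bar R_n=\mathbb E\sum_t\Delta_{A_t}$. The smallest positive gap is $\Delta_{\min}$.

We use the inequalities of Hoeffding, Azuma and McDiarmid, and the following consequence of $e^\xi\le1+2\xi$ on $[0,1]$. If $\xi_t\in[0,1]$ are adapted and their conditional means sum to at most $\nu$, then
$$\mathbb P\Big(\sum_t\xi_t>2\nu+\Lambda\Big)\le e^{-\Lambda}.\tag{1}$$

## 3 THE REFERENCE PROCESS

The target comes from a deterministic full-information process. Fix $H\ge8\log(4k)$, let $\eta=8\log(4k)/H$, and define
$$\psi(x)=\cosh\big(\eta(x-H)^+\big),\qquad\Psi(x)=\sum_{i=1}^k\psi(x_i),\qquad\mathcal X=\{x\in[0,\infty)^k:\Psi(x)=2k\}.$$
We call $x_i$ the *height* of arm $i$. Every $x\in\mathcal X$ satisfies
$$H<\max_i x_i\le 9H/8.\tag{2}$$

Given $x_0\in\mathcal X$ and inputs $z_1,z_2,\ldots\in[0,1]^k$, the *reference process* is defined by
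$$\Psi(x_{b-1}-z_b+\lambda_b\mathbf 1)=2k,\qquad x_b=(x_{b-1}-z_b+\lambda_b\mathbf 1)^+,\qquad M_b=\lambda([b]).\tag{3}$$
The function $\Psi$ is continuous and nondecreasing, and it is strictly increasing along $\mathbf 1$ wherever it exceeds $k$. Hence $\lambda_b$ is unique and lies in $[0,1]$, and $x_b\in\mathcal X$. Unless stated otherwise, $x_0$ is the constant vector in $\mathcal X$.

Let $p(x)$ be the distribution proportional to $\nabla\Psi(x)$. It is supported on arms of height above $H$. The key feature of (3) is that an arm of height at most $H-1$ has no effect on the next value of $\lambda$.

**Lemma 3.1.** *The reference process has the following properties.*

*(a) Any two runs satisfy $|M_b-M'_b|\le\|x_0-x_0'\|_\infty+\sum_{s\le b}\|z_s-z'_s\|_\infty$.*

*(b) $0\le\langle p(x_{b-1}),z_b\rangle-\lambda_b\le3\eta$.*

*(c) $\lambda(I)\le z_i(I)+9H/8$ for every interval $I$ and arm $i$.*

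*(d) Every nonempty interval splits into consecutive intervals $J_1,\dots,J_l$, with arms $i_1,\dots,i_l$, such that*
$$z_{i_1}(J_1)\le\lambda(J_1)+H/8\qquad\text{and}\qquad z_{i_j}(J_j)\le\lambda(J_j)-H\quad\text{for }j>1.$$

*Proof.* (a) For $w\in\mathbb R^k$ let $\phi(w)$ solve $\Psi(\phi(w)\mathbf 1-w)=2k$. The map $\phi$ is monotone and satisfies $\phi(w+c\mathbf 1)=\phi(w)+c$, so it is 1-Lipschitz for $\|\cdot\|_\infty$. With $v_b=M_b\mathbf 1-x_b$, the recursion reads
$$M_b=\phi(v_{b-1}+z_b),\qquad v_b=\min(v_{b-1}+z_b,\,M_b\mathbf 1).$$
Thus both $|M_b-M_b'|$ and $\|v_b-v_b'\|_\infty$ are at most $\|v_{b-1}-v'_{b-1}\|_\infty+\|z_b-z_b'\|_\infty$. Induction gives (a).

(b) Let $x=x_{b-1}$ and $r=\lambda_b\mathbf 1-z_b\in[-1,1]^k$, so that $\Psi(x+r)=\Psi(x)$. The function $\psi$ is convex and continuously differentiable. It satisfies $\psi''\le\eta^2\psi$ except at $H$, and $\psi(y+s)\le e^\eta\psi(y)$ for $|s|\le1$. Taylor's theorem gives
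$$0\le-\langle\nabla\Psi(x),r\rangle\le k\eta^2e^\eta.$$
Since $\psi'\ge\eta(\psi-1)$, we have $\|\nabla\Psi(x)\|_1\ge k\eta$. Divide by this norm and use $\eta\le1$.

(c) Sum $x_{bi}\ge x_{b-1,i}+\lambda_b-z_{bi}$ over $I$ and use (2).

(d) Let the interval be $(a,c]$ and choose $i$ with $x_{ci}>H$. Let $s$ be the last index in $(a,c)$ with $x_{si}=0$, or $s=a$ if there is none. Then
$$z_i((s,c])=\lambda((s,c])-x_{ci}+x_{si}.$$
If $s=a$, this is at most $\lambda((s,c])+H/8$. Otherwise it is at most $\lambda((s,c])-H$, and we repeat the construction on $(a,s]$. ∎

The learner will stop observing an arm at height zero and resume at randomly marked times. Given increments $r_b\in[-1,1]$ and a set of *marked* steps, a *lazy counter* is a sequence $h_b\ge0$ defined as follows. It is *awake* at step $b$ if $h_{b-1}>0$ or $b$ is marked, and then $h_b=(h_{b-1}+r_b)^+$. Otherwise $h_b=0$.

Call $b$ a *ladder point* of $J=(s,c]$ if $b\in J$ and $r([b,t])>0$ for all $t\in[b,c]$.

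**Lemma 3.2.** *Let $h$ be a lazy counter and $J=(s,c]$.*

*(a) The interval $J$ has at least $r(J)$ ladder points. If the $j$th of them is marked, then $h_c\ge r(J)-j+1$.*

*(b) The sum of $-r_b$ over the awake steps in $J$ equals $h_s-h_c+o$, where*
$$0\le o\le\mathbb 1\{h_s>0\}+\#\{\text{marks in }J\}.$$

*Proof.* (a) For $t\in[s,c]$ let $F_t=r((s,t])$ and $m_t=\min_{t\le u\le c}F_u$. The sequence $m_t$ is nondecreasing, with $m_s\le0$ and $m_c=r(J)$. It increases at $b$ exactly when $b$ is a ladder point. In that case $m_{b-1}=F_{b-1}$ and the increase is at most one. This proves the count, and shows that $F_{b-1}\le j-1$ when $b$ is the $j$th ladder point. If this point is marked, the counter stays positive on $[b,c]$, so $h_c\ge F_c-F_{b-1}$.

(b) The term $o$ is the total correction made by taking positive parts. Each correction is at most one and leaves the counter at zero. Once the counter is at zero, a further correction requires a mark. ∎

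## 4 NEAR-LINEAR VARIANCE

The algorithm has an integer parameter $m\ge2$. Set
$$B=km,\qquad N=\lfloor n/B\rfloor,\qquad\varepsilon=\Lambda\sqrt N,\qquad H=200\varepsilon.$$
The game is divided into $N$ blocks of $B$ rounds, followed by fewer than $B$ leftover rounds. At the start of each block the learner draws an independent, uniformly random injection from the arms to the rounds of the block. The round assigned to arm $i$ is its *survey round*. The other $(m-1)k$ rounds are *steering rounds*.

Let $Z_{bi}$ be the loss of arm $i$ in its survey round of block $b$, whether or not the arm is played. From now on, $(x_b,\lambda_b,M_b)$ denotes the reference process with inputs $Z_b$. The learner cannot compute it. Instead it maintains a second run $(\tilde x_b,\tilde\lambda_b,\tilde M_b)$ and the discrepancy
$$d_b=S_{Bb}/B-\tilde M_b.$$
It also uses a variant of INF, called the *tracker*, which is updated only in the rounds that it plays (Lemma 4.3).

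Certain block indices are declared *ticks*, starting with $0$. Block $b$ proceeds as follows, where $a<b$ is the latest tick.

1. Draw $U_b$ uniformly from $[0,1]$ and mark the block if $U_b\le\sqrt N/(b-a)$. Set $W_b=[k]$ if the block is marked, and $W_b=\{i:\tilde x_{b-1,i}>0\}$ otherwise.
2. In the survey round of arm $i$, play $i$ if $i\in W_b$. Otherwise play an arm drawn from $p_b=p(\tilde x_{b-1})$.
3. In the steering rounds, follow the tracker if $d_{b-1}>-4H$. Otherwise play arm 1.
4. Advance the second run with input $\tilde Z_b$, where $\tilde Z_{bi}=Z_{bi}$ for $i\in W_b$ and $\tilde Z_{bi}=1$ otherwise.
5. Declare $b$ a tick if some arm has $\tilde x_{bi}\ge H/2$ and $\tilde x_{si}=0$ for some $s\in[a,b)$.

The tracker plays the leftover rounds. An *epoch* is an interval $(a,a']$ between consecutive ticks. Note that $(\tilde x_{bi})_b$ is a lazy counter with increments $\tilde\lambda_b-Z_{bi}$.

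**Theorem 4.1.** *With $m=\Lambda^2$, on every loss sequence the algorithm satisfies*
$$R_n=O(\sqrt{kn})\qquad\text{and}\qquad\operatorname{Var}[\hat R_n]=O(kn\log^4n).$$
*Moreover, $\max_{t\le n}|S_t-\mathbb E S_t|=O(\sqrt{kn}\log^2n)$ with probability at least $1-n^{-2}$.*

**Remark 4.2.** With $m=2$ the same proof gives $R_n=O(\sqrt{kn}\log n)$ and variance $O(kn\log^2n)$. The regret and variance bounds extend to an unknown horizon by doubling, because the variances of independent restarts add.

The proof uses four lemmas. The first is proved in Appendix A.

**Lemma 4.3.** *There is an algorithm with the following properties when run for at most $n$ rounds against an adaptive adversary.*

*(a) The positive part of its regret against any fixed arm has expectation at most $8\sqrt{kn}$.*

*(b) With probability at least $1-2kn^2e^{-\Lambda}$, its regret against every arm on every interval of its rounds is at most $4\Lambda\sqrt{kn}$.*

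**The good event.** Assume $N\ge1$. In block $b$, let $\bar\ell_{bi}$, $Z'_{bi}$ and $Z''_{bi}$ be the average losses of arm $i$ over all rounds, the steering rounds and the survey rounds, respectively. Let $y_b$ and $u_b$ be the learner's average losses over the steering rounds and the survey rounds, respectively. Put
$$w_b=\frac1k\sum_{i\in W_b}Z_{bi}+\Big(1-\frac{|W_b|}k\Big)\langle p_b,Z_b\rangle.$$
Finally, let $(x^a_b,\lambda^a_b)$ be the reference process started from $x^a_a=\tilde x_a$ with inputs $Z_{a+1},Z_{a+2},\ldots$.

Let $\mathcal G$ be the event that the following hold for all intervals $I\subseteq[N]$, arms $i$ and $0\le a<c\le N$.

- **(G1)** Each of $Z_i(I)$, $Z'_i(I)$ and $Z''_i(I)$ is within $\varepsilon/2$ of $\bar\ell_i(I)$.
- **(G2)** $|M_c-\mathbb E M_c|\le\varepsilon$.
- **(G3)** $|u(I)-w(I)|\le\varepsilon$.
- **(G4)** At most $3\varepsilon$ blocks $b>a$ have $U_b\le\sqrt N/(b-a)$.
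- **(G5)** The conclusion of Lemma 4.3(b) holds.
- **(G6)** Suppose $x^a_{si}=0$ for some $s\in[a,c]$, and take the last such $s$. Consider the ladder points of $(s,c]$ for the increments $\lambda^a_b-Z_{bi}$, and let $g=(c-a)\varepsilon/N$. Either there are fewer than $\lceil g\rceil$ of them, or one of the first $\lceil g\rceil$ has $U_b\le\sqrt N/(c-a)$.

Hoeffding's inequality handles (G1). McDiarmid's inequality handles (G2), by Lemma 3.1(a) and the independence of the $Z_b$. Each arm's survey round is uniform on its block, so $u_b$ and $w_b$ have the same mean given the past and $U_b$, and Azuma's inequality handles (G3). For (G4), use (1) with $\nu=\sqrt N(1+\log N)\le\varepsilon$.

The ladder points in (G6) are functions of $(Z_b)_{b\le N}$ and $U_1,\dots,U_a$. They are therefore independent of the later $U_b$, and each instance fails with probability at most $\exp(-g\sqrt N/(c-a))=e^{-\Lambda}$. A union bound gives
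$$\mathbb P(\mathcal G^c)\le14kn^2e^{-\Lambda}\le n^{-2}.$$

The central step is that, within an epoch, the missing observations do not change the increments $\tilde\lambda_b$ at all.

**Lemma 4.4.** *On $\mathcal G$, $|\tilde M_c-M_c|\le\varepsilon$ for all $c\le N$.*

*Proof.* Let $a$ be a tick and let $a'$ be the next tick, or $N$ if there is none. We show by induction on $c\in[a,a']$ that
$$\tilde\lambda_b=\lambda^a_b\ \text{ for }b\in(a,c],\qquad 0\le x^a_{ci}-\tilde x_{ci}\le\frac{(c-a)\varepsilon}N\ \text{ for all }i.\tag{4}$$
Both statements are trivial for $c=a$.

Suppose the first statement holds at $c>a$. The two heights of arm $i$ then have the same increments, and they agree up to and including their first zero. Afterwards the lazy height is at most the other. If there is a zero, take $s$ and $g$ as in (G6), so that $x^a_{ci}$ is the sum of the increments over $(s,c]$. Every $b\in(a,c]$ with $U_b\le\sqrt N/(c-a)$ is marked. By (G6) and Lemma 3.2(a), either $x^a_{ci}\le g$ or $\tilde x_{ci}\ge x^a_{ci}-g$. This proves the second statement.

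Now suppose (4) holds at $c<a'$. An arm with no zero in $[a,c]$ has the same height in both runs and belongs to $W_{c+1}$. Any other arm has $\tilde x_{ci}<H/2$, because there has been no new tick. For such an arm $x^a_{ci}<H/2+\varepsilon\le H-1$, so it affects neither run's next increment. The equations defining $\tilde\lambda_{c+1}$ and $\lambda^a_{c+1}$ thus coincide on $[0,1]$, which completes the induction.

Fix $c$, and for each tick $a\le c$ let $F(a)=\tilde M_a+\lambda^a((a,c])$. Then $F(0)=M_c$, and $F$ equals $\tilde M_c$ at the last such tick. For consecutive ticks $a<a'\le c$, (4) and Lemma 3.1(a) give
$$|F(a')-F(a)|=\big|\lambda^{a'}((a',c])-\lambda^a((a',c])\big|\le\|\tilde x_{a'}-x^a_{a'}\|_\infty\le\frac{(a'-a)\varepsilon}N.$$
Summing over the epochs proves the lemma. ∎

Each tick resets the exploration rate, which costs the learner some loss. The next two lemmas show that the tracker recovers more than this cost.

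**Lemma 4.5.** *On $\mathcal G$, if the interval $I$ contains exactly $j$ epochs, then*
$$-2H\le u(I)-\tilde\lambda(I)\le2H+jH/8.$$

*Proof.* Write
$$w_b-\tilde\lambda_b=\frac1k\sum_{i\in W_b}(Z_{bi}-\tilde\lambda_b)+\Big(1-\frac{|W_b|}k\Big)\big(\langle p_b,Z_b\rangle-\tilde\lambda_b\big).$$
By (G4), $I$ contains at most $3\varepsilon(j+2)$ marks. By Lemma 3.2(b) and (2), the first term summed over $I$ lies between $-9H/8$ and $9H/8+1+3\varepsilon(j+2)$.

The distribution $p_b$ is supported on $W_b$, so $\langle p_b,Z_b\rangle=\langle p_b,\tilde Z_b\rangle$. By Lemma 3.1(b), the second term summed over $I$ lies between $0$ and $3\eta N\le\varepsilon$. Now apply (G3) and $H=200\varepsilon$. ∎

**Lemma 4.6.** *Suppose $\mathcal G$ holds and $I=(a,c]$ contains exactly $j$ epochs.*

*(a) If the tracker steers throughout $I$, then $d_c-d_a\le2H-jH/16$.*

*(b) If arm 1 steers throughout $I$, then $d_c-d_a\ge-2H$.*

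*Proof.* By definition,
$$d_c-d_a=\frac1m\big(u(I)-\tilde\lambda(I)\big)+\Big(1-\frac1m\Big)\big(y(I)-\tilde\lambda(I)\big).\tag{5}$$

(a) Since $n\le2kmN$ and $Z_b\le\tilde Z_b$, (G5) and (G1) show that every interval $J\subseteq I$ and arm $i$ satisfy
$$y(J)\le Z'_i(J)+\frac{4\Lambda\sqrt{kn}}{(m-1)k}\le Z_i(J)+9\varepsilon\le\tilde Z_i(J)+\frac H{16}.\tag{6}$$
Split $J$ by applying Lemma 3.1(d) to the learner's run, and use (6) on each piece. This gives $y(J)\le\tilde\lambda(J)+3H/16$ for every interval $J\subseteq I$.

Each epoch contains an interval $J$ on which some height rises from zero to at least $H/2$ without returning to zero. For that arm $\tilde Z_i(J)\le\tilde\lambda(J)-H/2$, so (6) gives $y(J)\le\tilde\lambda(J)-7H/16$. Removing these $j$ intervals from $I$ leaves at most $j+1$ intervals. Therefore
$$y(I)-\tilde\lambda(I)\le\frac{3(j+1)H}{16}-\frac{7jH}{16}=\frac{3H}{16}-\frac{jH}4.$$
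Substitute this and Lemma 4.5 into (5), and use $m\ge2$.

(b) By (G1), Lemma 3.1(c) and Lemma 4.4,
$$y(I)=Z_1'(I)\ge\lambda(I)-9H/8-\varepsilon\ge\tilde\lambda(I)-2H.$$
The claim follows from (5) and Lemma 4.5. ∎

*Proof of Theorem 4.1.* If $N=0$, the tracker plays every round and $S_n\le n\le\sqrt{knm}$, so all claims hold. Assume $N\ge1$ and suppose that $\mathcal G$ occurs.

**Concentration.** We have $d_0=0$ and $|d_b-d_{b-1}|\le1$. Suppose $d_c>-4H$, and take the smallest $a$ such that $d_a,\dots,d_c>-4H$. Lemma 4.6(a) gives $d_c\le d_a+2H$. Hence
$$d_c\le2H\ \text{ if }a=0,\qquad d_c\le-2H+1\ \text{ if }a>0.\tag{7}$$
If instead $d_c\le-4H$, the same argument with Lemma 4.6(b) gives $d_c\ge-6H-1$.

Define the deterministic curve $\mu_t=B\,\mathbb E M_{\lfloor t/B\rfloor}$. By Lemma 4.4 and (G2),
$$\max_{t\le n}|S_t-\mu_t|\le7BH\le1400\Lambda\sqrt{knm}.\tag{8}$$
Since $|S_t-\mu_t|\le n$ always holds, $\mathbb E(S_t-\mu_t)^2\le(7BH)^2+1$. This bounds both $\operatorname{Var}[S_t]$ and $(\mathbb ES_t-\mu_t)^2$.

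**Regret.** Let $i$ be an optimal arm. Lemma 4.4 and Lemma 3.1(c) give
$$\tilde M_N\le Z_i([N])+9H/8+\varepsilon.\tag{9}$$
Suppose first that $d_b\le-4H$ for some $b$. Then $d_N\le-2H+1$ by (7). Using (9) and (G1),
$$S_n\le B(\tilde M_N-2H+2)\le L_{ni},$$
so the regret is nonpositive.

Otherwise the tracker plays all steering and leftover rounds. If there are $j$ epochs, Lemma 4.6(a) gives $-4H<d_N\le2H-jH/16$, so $j<96$. Lemma 4.5, (9) and (G1) then give $u([N])\le Z''_i([N])+16H$. The survey rounds therefore contribute at most $16kH$ to the regret.

In both cases, $\hat R_n$ is at most $16kH$ plus the positive part of the tracker's regret against arm $i$. By Lemma 4.3(a),
$$R_n\le8\sqrt{kn}+3200\Lambda\sqrt{kn/m}+1/n.$$
Setting $m=\Lambda^2$ here and in (8) completes the proof. ∎

## 5 LOWER BOUNDS ON THE VARIANCE

We next show that an algorithm with small variance must keep playing every arm. No assumption is made on the form of the algorithm.

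**Theorem 5.1.** *Suppose that $R_n\le R$ and $\operatorname{Var}[\hat R_n]\le\sigma^2$ on every loss sequence, where $\sigma\ge1$. Then for every loss sequence, arm $i$ and $0\le s<n$,*
$$\mathbb E[T_i(n)-T_i(s)]\ge\frac{\mathbb E[S_n]-s-R}{16\sigma}-\frac15.$$

**Corollary 5.2.** *Under the conditions of Theorem 5.1, the following hold.*

*(a) If $R\le n/4$, then $\sigma\ge(k-1)n/(128R+13k)$. In particular, minimax regret forces variance $\Omega(kn)$ once $n/k$ is large.*

*(b) Every stochastic bandit satisfies*
$$\bar R_n\ge\Big(\frac{\theta_*n-R}{16\sigma}-\frac15\Big)\sum_i\Delta_i.$$

*Proof of Theorem 5.1.* Fix the loss sequence $\ell$. Let $q_t=\mathbb P(A_t=i)$ and $\nu=\sum_{t>s}q_t$. At most $4\nu$ rounds after $s$ have $q_t>1/4$. Group the other rounds after $s$ in chronological order, closing a group when its total $q$-mass reaches $1/4$. This gives groups $G_1,\dots,G_J$ with $J\le4\nu+1$, each of mass at most $1/2$.

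For $0\le j\le J$, obtain $\ell^j$ from $\ell$ by setting the loss of arm $i$ to zero on $G_{j+1}\cup\dots\cup G_J$. Let $S^j$ be the learner's total loss on $\ell^j$, with the same random seed for all $j$, and let $\mu_j=\mathbb ES^j$.

For $j\ge1$, the sequence $\ell^j$ agrees with $\ell$ up to the end of $G_j$. On $\ell^j$ the learner therefore avoids arm $i$ throughout $G_j$ with probability at least $1/2$. On that event $S^j=S^{j-1}$, and so
$$|\mu_j-\mu_{j-1}|\le|S^j-\mu_j|+|S^{j-1}-\mu_{j-1}|.$$
Taking $L^2$ norms on this event gives $|\mu_j-\mu_{j-1}|\le2\sqrt2\,\sigma\le3\sigma$.

On $\ell^0$ arm $i$ has total loss at most $s+4\nu$. Hence
$$\mathbb E[S_n]=\mu_J\le s+4\nu+R+3\sigma(4\nu+1)\le s+R+16\sigma\nu+3\sigma,$$
which rearranges to the claim. ∎

*Proof of Corollary 5.2.* For (a), give arm 1 loss $1/2$ and every other arm loss $1$ in all rounds. Theorem 5.1 with $s=0$ gives $R\ge\frac{k-1}2\big(\frac n{64\sigma}-\frac15\big)$. For (b), average Theorem 5.1 over the random loss sequence. ∎

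**Remark 5.3.** Consider an anytime algorithm with worst-case regret $o(n)$. Suppose it has $\bar R_n=O(\log n)$ on one bandit with $\theta_*>0$ and a suboptimal arm $i$. For $n_j=\lceil2/\theta_*\rceil^j$, the increments $\mathbb E[T_i(n_j)-T_i(n_{j-1})]$ are bounded along a subsequence. Theorem 5.1 then gives worst-case variance $\Omega(n^2)$ at infinitely many horizons. This applies to INF with the decaying learning rate of Zimmert and Seldin [2021], a case in which Pogodin and Lattimore [2019] expected quadratic variance.

Controlling the upper tail of the regret is also insufficient. Exp3-IX [Neu, 2015] plays from
$$P_{ti}\propto\exp\Big(-2\gamma\sum_{s<t}\frac{\mathbb 1\{A_s=i\}\,\ell_{si}}{P_{si}+\gamma}\Big).$$

**Theorem 5.4.** *Let $k=2$ and $\gamma=a/\sqrt n$ for a constant $a>0$. For all large $n$ there is a loss sequence on which Exp3-IX has $\operatorname{Var}[\hat R_n]=\Omega(n^{3/2}/\log n)$, with a constant depending on $a$.*

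The sequence has order $\sqrt n/\log n$ changes of the better arm, and the algorithm locates each only to within about $\sqrt n$ rounds. The proof is in Appendix B.

## 6 STOCHASTIC BANDITS

The cost in Corollary 5.2(b) can be attained without giving up minimax regret. Write $\rho=\sum_{i:\Delta_i>0}\log(n)/\Delta_i$.

**Theorem 6.1.** *For every $\sigma\ge\sqrt{kn}\log^2n$ there is an algorithm with $R_n=O(\sqrt{kn})$ and $\operatorname{Var}[\hat R_n]=O(\sigma^2)$ on every loss sequence. On every stochastic bandit with a unique optimal arm, it satisfies*
$$\bar R_n=O\Big(\rho+\frac{kn}\sigma+\frac{\rho\sqrt{kn}}{\sigma\Delta_{\min}}\Big).$$

For a fixed bandit and large $n$, the last term is dominated by the second. When $\theta_*$ and the gaps are bounded away from zero, the term $kn/\sigma$ matches Corollary 5.2(b) up to a constant factor and an additive $O(k)$. Taking $\sigma=n/\log n$ in the theorem and comparing with Corollary 5.2(b) gives the following.

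**Corollary 6.2.** *Fix $k$ and let $n\to\infty$. Consider algorithms that know $n$, have minimax regret, and have $\bar R_n=O(\log n)$ on each stochastic bandit with a unique optimal arm. The smallest order of worst-case variance among them is $n^2/\log^2n$.*

The algorithm behind Theorem 6.1 runs Tsallis-INF while testing whether its loss is still close to the target of Section 4. If a test fails, it switches to the algorithm of that section. The details are in Appendix C.

## 7 OPEN QUESTIONS

We have not removed the logarithms from Theorem 4.1, and we do not know whether minimax regret is compatible with variance exactly $O(kn)$. One logarithm comes from summing the exploration rate $\sqrt N/(b-a)$, and sharper concentration inequalities would not remove it. Our lower bounds concern the worst-case variance, so they leave open the version of the question of Pogodin and Lattimore in which linear variance is required only on stochastic bandits. Finally, our construction samples arms individually. It would be interesting to find an analogue for linear bandits with polynomial dependence on the dimension.

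## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- J.-Y. Audibert, R. Munos and Cs. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
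- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- H. Esfandiari et al. Replicable bandits. *ICLR*, 2023.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
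- R. Pogodin and T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. *UAI*, 2019.
- O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A PROOF OF LEMMA 4.3

Pad the game with zero losses so that it lasts exactly $n$ rounds. Let $\gamma=1/\sqrt{kn}$ and let $\mathcal A$ be the set of distributions with all coordinates at least $\gamma^2$. Define $f$ by $f(1/k)=0$ and
$$f'(p)=\begin{cases}\log(kp)/\gamma&\text{if }p\le1/k,\\[2pt] 2\big(1-(kp)^{-1/2}\big)/\gamma&\text{if }p>1/k.\end{cases}$$
Then $f''(p)=1/(\gamma p\,\kappa(p))$ with $\kappa(p)=\max(1,\sqrt{kp})$, so $f''$ is decreasing. Let $D$ be the Bregman divergence of $F(q)=\sum_if(q_i)$.

The tracker starts from the uniform distribution $q_1$, draws $A_t\sim q_t$, and updates
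$$\tilde\ell_{ti}=\frac{\mathbb 1\{A_t=i\}\,\ell_{ti}}{q_{ti}+\gamma},\qquad q_{t+1}=\operatorname*{arg\,min}_{q\in\mathcal A}\ \langle q,\tilde\ell_t\rangle+D(q,q_t).$$

Let $\xi_t=\gamma\kappa(q_{tA_t})\tilde\ell_{tA_t}$ and $\delta=q_{tA_t}-q_{t+1,A_t}$. For $v\in\mathcal A$, first-order optimality gives
$$\langle q_t-v,\tilde\ell_t\rangle\le D(v,q_t)-D(v,q_{t+1})+\big[\delta\tilde\ell_{tA_t}-D(q_{t+1},q_t)\big].$$
The bracket is nonpositive if $\delta\le0$. Otherwise $D(q_{t+1},q_t)\ge f''(q_{tA_t})\delta^2/2$, so the bracket is at most $\tilde\ell_{tA_t}^2/(2f''(q_{tA_t}))\le\xi_t/2$.

Take $v=(1-1/n)e_i+\gamma^2\mathbf 1$, where $e_i$ is the $i$th basis vector. Then $\langle v,\tilde\ell_t\rangle\le\tilde\ell_{ti}+\gamma$. Also $\ell_{tA_t}\le\langle q_t,\tilde\ell_t\rangle+\xi_t$. For any interval $J$ starting at $s$, it follows that
$$\sum_{t\in J}(\ell_{tA_t}-\ell_{ti})\le\big(\tilde\ell_i(J)-\ell_i(J)\big)+D(v,q_s)+\sqrt{kn}+\tfrac32\xi([n]).\tag{10}$$

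**Estimation error.** As in Neu [2015], the inequality $z/(1+z)\le\log(1+z)$ gives
$$e^{\gamma\tilde\ell_{ti}}\le1+\gamma\mathbb 1\{A_t=i\}\,\ell_{ti}/q_{ti}.$$
Thus $\mathbb E\exp\big(\gamma(\tilde\ell_i(J)-\ell_i(J))\big)\le1$. The first term of (10) therefore exceeds $x\sqrt{kn}$ with probability at most $e^{-x}$.

**Divergence.** Since $f(p)\le1/(k\gamma)+2p/\gamma$, we have $D(v,q_1)=F(v)\le3\sqrt{kn}$. On $[\gamma^2,1]$ the derivative $f'$ lies in $[-\log(n)/\gamma,\,2/\gamma]$. Hence for all $s$,
$$D(v,q_s)\le\langle\nabla F(v)-\nabla F(q_s),v-q_s\rangle\le2(2+\log n)\sqrt{kn}.$$

**Stability.** We have $\xi_t\le\max(1,\sqrt{k\gamma}/2)=1$, and the conditional mean of $\xi_t$ is at most $\gamma\sum_j\kappa(q_{tj})\le2k\gamma$. Thus $\mathbb E\,\xi([n])\le2\sqrt{kn}$. By (1), $\xi([n])\le4\sqrt{kn}+\Lambda$ with probability at least $1-e^{-\Lambda}$.

Taking $J=[n]$ in (10) proves (a), with constant $1+3+1+3=8$. For (b), a union bound over intervals and arms bounds (10) by
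$$(\Lambda+2\log n+11)\sqrt{kn}+3\Lambda/2\le4\Lambda\sqrt{kn},$$
where we used $\Lambda\ge\max(7,10\log n)$ and $\sqrt{kn}\ge2$. ∎

## B PROOF OF THEOREM 5.4

Notation introduced here is local to this appendix, and $n$ is large.

The log-odds of the two arms move by at most 2 per round. To leave $[-10\log n,10\log n]$, the algorithm must play an arm of probability at most $e^2n^{-10}$. Clipping the log-odds to this interval therefore changes the variance by $o(1)$, uniformly over loss sequences. We analyse the clipped algorithm and let $V$ be its worst-case variance.

**Rate of exploration.** Consider a round in which the two losses are $\ell_-$ and $\ell_+=\ell_-+1/2$. Let $p$ be the probability of the worse arm and $o=p/(1-p)$. Before clipping, the next value $o'$ satisfies
$$\frac{\mathbb E[o'\mid o]}o=(1-p)e^{\frac{2\gamma\ell_-}{1-p+\gamma}}+pe^{-\frac{2\gamma\ell_+}{p+\gamma}}\le1+2\gamma\ell_--\frac{2\gamma\ell_+p}{p+3\gamma}\le1-\gamma+\frac{6\gamma^2}p.$$
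Here we used $z/(1+z/2)\le\log(1+z)$ and $e^{-z}\le1/(1+z)$.

Now $o/p=1+o$, and clipping increases $o'$ by at most $n^{-10}$. Therefore
$$\mathbb E[o'\mid o]\le(1-\gamma/2)o+8\gamma^2.$$
Let $T_0=\lceil22\log(n)/\gamma\rceil$. From any state, after $T_0$ or more rounds with the same loss vector, the worse arm is played with probability at most $17\gamma$.

**The loss sequences.** Let $h=\lfloor1/(34\gamma)\rfloor$, let $T$ be the smallest multiple of $h$ with $T\ge8T_0$, and let $J=\lfloor n/(2T)\rfloor$. The game consists of $J$ cycles of $2T$ rounds, followed by zero losses. Within the cycles, arm 1 has loss $1/2$. In cycle $j$, arm 2 has loss $1$ for the first $T+s_j$ rounds and loss $0$ for the rest, where $0\le s_j\le T$.

Let $\mu(s)=\mathbb ES_n$ when all $s_j=s$. Then
$$\mu(T)\ge JT,\qquad\mu(0)\le J(T/2+T_0+17\gamma T)\le3JT/4.$$
Hence there is an $s\le T-h$ with $\mu(s+h)-\mu(s)\ge Jh/4$.

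**Hidden perturbations.** Set $s_j=s+h\omega_j$, where the $\omega_j$ are independent Bernoulli variables with mean $q$. Let $\varphi(q)=\mathbb ES_n$.

Let $E_j$ be the event that arm 2 is played in one of the $h$ rounds affected by $\omega_j$. For a fixed random seed, $E_j$ does not depend on $\omega_j,\dots,\omega_J$. Its probability $\beta_j$, given the history at the start of the cycle, can thus be computed with $\omega_j=1$. This gives $\beta_j\le17\gamma h\le1/2$.

With independent uniform variables $U_j$, define
$$Y_j=\mathbb 1\Big\{E_j\text{ fails and }U_j\le\frac1{2(1-\beta_j)}\Big\},\qquad Q=\sum_{j=1}^JY_j(\omega_j-q).$$
Then $\mathbb E[Y_j\mid\omega]=1/2$. The summands of $Q$ are martingale differences, so $\mathbb EQ^2=Jq(1-q)/2$. When $Y_j=1$, changing $\omega_j$ changes no observation. Hence $Y_jS_n$ does not depend on $\omega_j$, and $\mathbb E[S_nQ]=0$.

Differentiating the product measure and applying Cauchy–Schwarz,
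$$q(1-q)\varphi'(q)=\mathbb E\Big[\mathbb E[S_n\mid\omega]\sum_j(\omega_j-q)\Big]=2\,\mathbb E\big[(\mathbb E[S_n\mid\omega]-S_n)Q\big]\le\sqrt{2VJq(1-q)}.$$
Integrating over $q$ gives $Jh/4\le\varphi(1)-\varphi(0)\le\pi\sqrt{2VJ}$. Therefore $V\ge Jh^2/(32\pi^2)=\Omega(n^{3/2}/\log n)$. ∎

## C PROOF OF THEOREM 6.1

We use Theorem 1 of Zimmert and Seldin [2021]. It states that the anytime algorithm Tsallis-INF has expected regret $O(\sqrt{kn})$ against each fixed arm, even for an adaptive adversary. It also gives $\bar R_n=O(\rho)$ on stochastic bandits with a unique optimal arm. Both bounds remain valid on a predictably chosen subset of the rounds: pad with zero losses for the first, and with fresh samples for the second.

**The algorithm.** Use the blocks and notation of Section 4 with $m=\Lambda^2$. If $N=0$, run Tsallis-INF, whose variance is at most $n^2\le nB=O(\sigma^2)$. Assume from now on that $N\ge1$. Then
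$$\sqrt{kn}\le kH\le200\sqrt{kn},\qquad BH=O(\sigma).$$

In the first phase, one copy of Tsallis-INF plays the steering rounds. Blocks are marked independently with probability $\alpha=\min(1,B/\sigma)$. Each arm $i$ has a lazy counter that starts at zero and has increments $y_b-Z_{bi}$. Arm $i$ is played in its survey round if its counter is awake. A second copy of Tsallis-INF plays all other survey rounds.

An alarm is raised after block $b$ if any of the following holds.

- **(T1)** Some counter is at least $H$.
- **(T2)** $|u([b])-y([b])|\ge H$.
- **(T3)** For every arm, there have been at least $\sigma$ steering rounds in which it was not played.

Let $\tau$ be the block of the first alarm, or $N$ if there is none. Without an alarm, the first copy plays the leftover rounds. After an alarm, the algorithm of Section 4 is started on the remaining rounds with its tuning unchanged. Its analysis applies as written when fewer than $N$ blocks are played.

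**Adversarial regret.** Let $i$ be an optimal arm. The first copy and the second phase each have expected regret $O(\sqrt{kn})$ against $i$. Stopping the first copy at block $\tau$ also shows that $G=\mathbb E[y([\tau])-Z'_i([\tau])]$ satisfies $(m-1)kG\le O(\sqrt{kn})$.

By optional stopping, $\mathbb EZ'_i([\tau])=\mathbb EZ''_i([\tau])$. By (T2), the survey rounds of the first phase have expected regret
$$k\,\mathbb E[u([\tau])-Z''_i([\tau])]\le k(G+H+1)\le O(\sqrt{kn}).$$

**Variance.** Define $Y_b=y([b])$ for all $b$ as though the first phase never ended. The sequence $(Y_b,Z_b)_b$ is independent of the marks. Put $\tau'=\tau-1$.

Since (T2) does not hold at $\tau'$, we have $|S_{B\tau'}-BY_{\tau'}|\le BH$. Since (T3) does not hold, some arm $i$ has $Y_{\tau'}\ge Z'_i([\tau'])-2\sigma/B$. When (G1) holds, Lemma 3.1(c) then gives
$$Y_{\tau'}-M_{\tau'}\ge-2H-2\sigma/B.\tag{11}$$

For the other direction, fix $x\ge0$ and let $c$ be the first block with $Y_c-M_c>2H+x$, if one exists. Split $[c]$ as in Lemma 3.1(d) and let $r_j=y(J_j)-Z_{i_j}(J_j)$. Then
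$$\sum_j(r_j-H)\ge Y_c-M_c-9H/8>x.$$
For each $j$ with $r_j>H$, select the first $\lceil r_j-H\rceil$ ladder points of $J_j$ for the increments $y_b-Z_{bi_j}$. This selects more than $x$ distinct blocks, independently of the marks. By Lemma 3.2(a), if any of them is marked, there is an alarm by block $c$. Therefore
$$\mathbb P(Y_{\tau'}-M_{\tau'}>2H+x)\le e^{-\alpha x}.\tag{12}$$

Write $\bar M_b=\mathbb EM_b$. Combining (11), (12) and (G2),
$$\|S_{B\tau}-B\bar M_\tau\|_2=O(BH+\sigma).$$

Now condition on the history up to an alarm at block $a$. By (8), the remaining loss is within $O(BH)$ in $L^2$ of $B$ times the mean of a fresh reference run on $Z_{a+1},\dots,Z_N$. By Lemma 3.1(a) and (2), that mean is within $9H/8$ of $\bar M_N-\bar M_a$. Without an alarm, the remaining loss is at most $B$. Hence $\|S_n-B\bar M_N\|_2=O(\sigma)$, which proves the variance bound.

**Stochastic regret.** Let $Q$ be the sum of $\Delta_{A_t}$ over the first phase. The two copies of Tsallis-INF contribute $O(\rho)$ to $\mathbb EQ$.

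By Lemma 3.2(b), the sum of $Z_{bi}-y_b$ over blocks $b\le\tau$ in which arm $i$ is awake is at most the number of marks. Given the past and the current mark, $Z_{bi}-y_b$ has mean $\Delta_i-g_b$, where $g_b\ge0$ is the conditional mean of $y_b-\theta_*$. Since $\mathbb E\sum_{b\le\tau}g_b=O(\rho/k)$,
$$\Delta_i\,\mathbb E\big[\#\{b\le\tau:i\text{ is awake}\}\big]\le\alpha N+O(\rho/k).$$
Summing over arms gives $\mathbb EQ=O(\rho+kn/\sigma)$.

By Azuma's inequality, the following holds with probability at least $1-n^{-2}$. For every interval $I\subseteq[\tau]$, each of $y(I)$, $u(I)$ and $Z_i(I)$ is within $\varepsilon$ of the value obtained by replacing every loss with the mean of its arm. On this event, either of (T1) and (T2) implies $Q\ge kH/2$. Condition (T3) implies that the gaps of the arms played by the first copy sum to at least $\sigma\Delta_{\min}$. By Markov's inequality,
$$\mathbb P(\text{alarm})\le n^{-2}+\frac{2\,\mathbb EQ}{kH}+O\Big(\frac\rho{\sigma\Delta_{\min}}\Big).$$
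Conditionally on an alarm, the second phase contributes $O(\sqrt{kn})$ to $\bar R_n$, by Theorem 4.1 averaged over the remaining losses. Since $kH\ge\sqrt{kn}$, the stated bound follows. ∎
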